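# How Many Days of Data Does Multi-Objective Dynamic Matching Need?

Claude

*Autonomous unpublished manuscript*

## Size-Free Bounds under Independent Arrivals

**Problem Definition:** A matching platform wants a real-time policy that balances several key performance indicators (KPIs) as well as any policy that knows the arrival distributions. It has only a record of past days. We ask how long this record must be when agents are indivisible and demand varies arbitrarily over the day.

**Methodology/Results:** We assume that days are independent and identically distributed, arrivals are independent across periods, types are observed on arrival, and each match has bounded size and adds a bounded nonnegative amount to each KPI. Suppose first that matched agents leave. Then any policy for the scenario tree built from $M$ days can be turned, with $M-1$ more days, into a policy for a new day that loses only a fraction $O(\sqrt{\ln M/M})$ of its matches, in expectation over the data. Hence, for a fixed number of KPIs, $O(\epsilon^{-2}\ln(1/\epsilon))$ days suffice to reach the optimal compromise for a given target, up to $\epsilon$ times the root-mean-square size of a maximum matching. The bound does not depend on the number of agents, periods, types or compatible partners, and it is optimal up to the logarithm. If drivers return in one of $B$ classes and make a bounded number of trips, then $O(\epsilon^{-2}\ln(B/\epsilon))$ days suffice for an error of $\epsilon$ per arrival, and order $\epsilon^{-2}\ln B$ days are necessary. Our policies take exponential time.

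**Managerial Implications:** Under these assumptions, a larger or denser market needs no longer a history for the same relative accuracy. Distinctions among returning drivers cost a logarithmic amount of data. Unrestricted correlation within a day can cost an exponential amount.

*Key words:* Multi-objective Optimization; Dynamic Matching; Sample Complexity; Scenario Trees

## 1. Introduction

A ride-sourcing platform judges its dispatch policy by revenue, service quality, pick-up distance and the number of passengers served. Lyu et al. (2024) proposed to settle the conflict among these KPIs by the compromise solution of Yu (1973), which is the attainable KPI vector closest to a target. Their debt-based algorithm reaches it, up to $\epsilon$ times the range of the KPIs, with $O(1/\epsilon^2)$ sampled days. On each sampled day, however, it solves a stochastic dynamic program under the true arrival distribution. The sampled days only determine the weights of the KPIs. Knowledge of the market has to come from somewhere else.

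Can a comparably short history supply that knowledge too? There are reasons for doubt. The state is the set of waiting agents, so there are exponentially many states. Each passenger may have thousands of candidate drivers, and no request is ever seen twice. One can solve the problem on a scenario tree built from the history. But as Lyu et al. observe, a sample-average solution does not say what to do in a scenario outside the sample. Its value may also be illusory, because it can reserve drivers for the particular requests that the sample contains.

We show that, for independent arrivals, a short history is enough. Our contributions are as follows. Throughout, KPIs are sums of bounded nonnegative rewards over matches, and a match has at most $r$ members.

1. **In-sample performance can be delivered out of sample.** When matched agents leave, we convert any scenario-tree policy, optimal or heuristic, into a real-time policy. The expected loss in every KPI is at most $4r\sqrt{\ln M/(M-1)}$ per in-sample match (Theorem 1). The conversion does not look at the KPIs.
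2. **The data requirement is free of the size of the market.** In the same model we learn the optimal online policy (Corollary 1) and the compromise solution (Theorem 2), in expectation over the history. With one more logarithmic factor and a known bound on the number of matches, we learn the whole efficient frontier with high probability (Theorem 3). The rate is optimal up to logarithms, and independence cannot simply be dropped (Proposition 1).
3. **Returning drivers cost a logarithm.** If a driver makes a bounded number of trips and returns in one of $B$ classes, the error per arrival is $O(\sqrt{\ln(BM)/M})$ (Theorem 4). The dependence on $\ln B$ is necessary (Proposition 2).

The main idea is to forget. Our policy keeps a deliberately corrupted record of which agents have been matched. We show that each match then adds only $O(\ln M)$ nats about the sample to this record, however many partners were available. A record that says so little allows today's arrival to be swapped into the sample almost every time.

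These are results about data. They do not remove the computational burden of dynamic programming.

Section 2 reviews related work. Section 3 treats markets in which matched agents leave, and Section 4 treats returning drivers. Section 5 relates the models to ride-sourcing, and Section 6 concludes. The proofs are in Appendix A.

## 2. Literature Review

Debt-based weights have been used to meet several targets at once in capacity allocation (Zhong et al. 2018), and related dual methods solve online convex programs (Agrawal and Devanur 2015). Lyu et al. (2024) extend them to unattainable targets and to multiple periods. Their model allows general dynamics and correlation within a day, so it is broader than ours, but it presupposes an optimizer for the true distribution.

The closest work concerns learning the optimal online policy from samples. Guo et al. (2021) give general bounds for product distributions, which grow with the number of periods. Jin et al. (2024) remove this growth for welfare maximization with a single item, where $O(1/\epsilon^2)$ samples per buyer suffice. They also show that the growth is unavoidable for posted-price revenue. Horizon-free bounds for inventory control rest on the base-stock structure (Xie et al. 2024, Qin et al. 2026). Up to a logarithm, Corollary 1 extends the single-item rate to matching on arbitrary graphs and on hypergraphs of bounded rank. To our knowledge, no size-free bound was known there, even for one objective.

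Another literature compares sample-based policies with the hindsight optimum. With small capacities it obtains constant fractions of that benchmark (Cristi and Ziliotto 2024, Cristi and Zhang 2026; see Dughmi et al. 2026 for contention resolution). With large capacities, one sample per request gives a $1-\epsilon$ fraction (Ghuge et al. 2025, Faw et al. 2026). These results allow unbounded values, but they do not give near-optimality on each instance with unit capacities. Approximating the optimal online policy for weighted matching within some constant is PSPACE-hard even when the distributions are known (Papadimitriou et al. 2021). In stochastic programming, Defourny et al. (2013) extend scenario-tree decisions to new scenarios by regression and test the resulting policies by simulation.

Our proof combines several known devices.

- Measuring overfitting by mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017). The table of paired samples is from Steinke and Zakynthinou (2020).
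- Exchanging a live input with a sample appears in Faw et al. (2026) and Cristi and Zhang (2026). Distribution-preserving surrogates appear in Hartline et al. (2011). Our acceptance rule is that of Metropolis et al. (1953).
- Preserving one-period marginals while discarding history goes back to Derman and Strauch (1966).
- Lemma 1 is an instance of the continuity of entropy studied by Polyanskiy and Wu (2016). The quadratic coupling estimate in Lemma 2 is in the style of Marton (1996).

What is new is the real-time conversion of an arbitrary tree policy, and the corrupted record that frees its cost from the size of the market.

## 3. Models and Analysis: Matched Agents Leave

### 3.1. Problem Description

A day has $T$ periods. In period $t$, a scenario $\omega_t$ is drawn from an unknown distribution $\Psi_t$ on an arbitrary measurable space. It is either empty or the type of one arriving agent, whom we call agent $t$. The type is observed on arrival and includes any deadline.

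A *match* made in period $t$ is a nonempty set $A\subseteq\{1,\dots,t\}$ of at most $r$ agents. Whether it is admissible is a known function of $(t,A,\omega_A)$, where $\omega_A=(\omega_i)_{i\in A}$. So is its KPI vector $f(t,A,\omega_A)\in[0,1]^K$. After seeing $\omega_t$, a policy may make any number of admissible matches, but it never matches an agent twice. Policies may randomize, and all functions are assumed measurable.

The *history* lists all scenarios of some past days. Unless we say otherwise, the following assumption is in force.

**Assumption 1.** *The scenarios of all periods and all days are independent, and period $t$ has distribution $\Psi_t$ on every day.*

Let $F(\pi)\in\mathbb R^K$ be the expected daily KPI vector of a policy $\pi$. For a target $U\in\mathbb R^K$ and $p\in[1,\infty]$, the compromise problem is

$$\inf_\pi\ \phi_p\big(U-F(\pi)\big),\qquad \phi_p(w):=\|w^+\|_p .$$

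The infimum is over all nonanticipative policies, including those that know $\Psi_1,\dots,\Psi_T$. The usual target is the *utopia point*, $U_k=\sup_\pi F_k(\pi)$. Let $N$ be the largest number of matches possible on a day in hindsight. We measure errors on the scale $\nu:=(\mathbf E N^2)^{1/2}$.

A dataset $S=(S_{t,j})$ with $M\ge2$ scenarios per period defines a *tree market*. Its period-$t$ scenario is $S_{t,J_t}$, where $J_1,\dots,J_T$ are independent and uniform on $\{1,\dots,M\}$. A *planner* is any rule that maps $S$ to a policy for this tree market. That policy may depend on all of $S$, and it sees $J_t$ in period $t$.

For a nonnegative function $g(t,A,\omega_A)$, let $\hat\mu(g)$ be the expected sum of $g$ over the planner's matches in the tree market. The expectation includes $S$. Averaged over $S$, a path of the tree is distributed as a real day. Hence the expected number of in-sample matches satisfies $\hat\mu(1)\le\nu$.

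### 3.2. The Swap Policy

The policy works with a table $Z$ that has one row per period. Row $t$ has $2M$ cells $Z_{t,j,s}$, arranged in $M$ pairs, with $j\in\{1,\dots,M\}$ and $s\in\{0,1\}$. An array of bits $\sigma=(\sigma_{t,j})$ selects one cell from each pair. We write $\sigma_t$ for row $t$ of this array and $\sigma_{>t}$ for the later rows.

**The reference experiment.** Fix the table and a parameter $\rho\in(0,1/2)$. Let $Q$ be the law of the following experiment.

- Draw $\sigma$ and $J$ uniformly and independently. Give the planner the dataset $S_{t,j}=Z_{t,j,\sigma_{t,j}}$, and run its policy along $J$. Let $e_t=(J_t,\sigma_{t,J_t})$ be the cell visited in period $t$. Let $b_t\in\{0,1\}^T$ indicate the agents matched before period $t$.
- Independently of this run and of each other, *freeze* the coordinates. Each is frozen at 0 with probability $\rho$, frozen at 1 with probability $\rho$, and otherwise left free. Let $y_t$ equal $b_t$ on the free coordinates and the frozen value elsewhere.
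- Let $x_t$ be the set of the planner's period-$t$ matches whose members are all free.

The *record* before period $t$ is

$$G_t:=(e_1,\dots,e_{t-1},\,y_t).$$

It omits the earlier vectors $y_1,\dots,y_{t-1}$, and it does not say which coordinates are frozen.

**Algorithm 1 (Swap policy).** *Input: a planner, $2M-1$ past days, and $\rho$.*

1. Draw $\sigma$ and $J$ uniformly and independently. Fill row $t$ with the past scenarios of period $t$, leaving the cell $(J_t,1-\sigma_{t,J_t})$ empty. Draw $y_1$ with independent Bernoulli$(\rho)$ coordinates.
2. For $t=1,\dots,T$:
   - (a) Put today's $\omega_t$ in the empty cell of row $t$. With $j=J_t$ and $s=\sigma_{t,j}$, compute $q_t(\cdot)=Q(\sigma_{t,j}=\cdot\mid G_t,\sigma_{>t})$.
   - (b) With probability $\min\{1,q_t(1-s)/q_t(s)\}$, *accept* period $t$ and set $e_t=(j,1-s)$. Otherwise *refuse* it and set $e_t=(j,s)$. The content of cell $e_t$ is the *virtual scenario*.
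   - (c) Draw $(x_t,y_{t+1})$ from $Q(\cdot\mid G_t,e_t,\sigma_{>t})$. The elements of $x_t$ are the *virtual matches*.
   - (d) Execute the virtual matches whose members were all accepted.

The policy is nonanticipative. Given $\sigma_{>t}$, the probabilities in (a) and (c) involve only rows $1,\dots,t$ and the selected cells of later rows, and those cells hold past scenarios. No knowledge of the $\Psi_t$ is needed.

**Example 1.** To see why coordinates are frozen, give each passenger a large private pool of interchangeable drivers, and give each request a continuous attribute. A planner can serve passenger $t$ with the driver whose number spells out, to many digits, the sum of the sampled attributes of period $t+1$. The true state then typically reveals $\sigma_{t+1}$. With $\rho=0$, the distribution $q_{t+1}$ would be a point mass and the swap would be refused. With $\rho>0$, a fraction $\rho$ of the pool looks matched from the start, and the chosen driver is hidden among them. ■

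Let $\mu(g)$ be the expected sum of $g$ over the matches executed on a new day. The expectation includes the history. Define

$$\epsilon_M:=4\sqrt{\frac{\ln M}{M-1}} .$$

**Theorem 1.** *Under Assumption 1, for every planner, the swap policy with $\rho=1/(1+\sqrt M)$ is feasible. For every $g\ge0$ with $\hat\mu(g^2)<\infty$,*

$$0\ \le\ \hat\mu(g)-\mu(g)\ \le\ r\,\epsilon_M\sqrt{\hat\mu(1)\,\hat\mu(g^2)} .$$

*In particular, the loss is at most $r\epsilon_M\hat\mu(1)\le r\epsilon_M\nu$ for every $g$ with values in $[0,1]$.*

One policy satisfies all of these inequalities, so it preserves any number of KPIs at once.

**Corollary 1.** *Under Assumption 1, let there be one KPI, and let $\mathrm{OPT}$ be the value of the optimal online policy that knows the distributions. With a planner that is optimal on the tree, the swap policy earns at least $\mathrm{OPT}-r\epsilon_M\nu$ in expectation. If all match values lie in $[a,1]$ with $a>0$, it earns at least $(1-r\epsilon_M/\sqrt a)\,\mathrm{OPT}$.*

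### 3.3. Compromise Solutions and the Efficient Frontier

The *compromise planner* minimizes $\phi_p(U-\hat F)$ over the KPI vectors $\hat F$ of all randomized tree policies. Since the tree is known, the debt algorithm of Lyu et al. (2024) can be used to approximate this planner. Its expected optimization error would simply add to the next bound.

**Theorem 2.** *Under Assumption 1, fix a target $U$ and $p\in[1,\infty]$. Let $F^{\rm swap}$ be the expected KPI vector, averaged over the history, of the swap policy with the compromise planner. Then*

$$\phi_p(U-F^{\rm swap})\ \le\ \inf_\pi\phi_p\big(U-F(\pi)\big)+K^{1/p}\,\nu\left(r\epsilon_M+\sqrt{\frac{2\ln(K+1)}{M}}\right).$$

The next result holds for a single fixed history, and it does not need the target in advance. A *mixture* of policies draws one of them at the start of the day.

**Theorem 3.** *Under Assumption 1, suppose that $N\le\bar N$ always, for a known $\bar N$, and let $\epsilon,\delta\in(0,1/2)$. From*

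$$O\!\Big(r^2\epsilon^{-2}\ln(r/\epsilon)\,\big[K\ln(1/\epsilon)+\ln(1/\delta)\big]\Big)$$

*days one can construct a finite list of policies, with estimates of their KPI vectors, such that the following hold with probability at least $1-\delta$.*

1. *Every estimate is within $\epsilon\bar N$ of the truth in each coordinate.*
2. *For every policy $\pi$, some mixture of listed policies attains at least $F_k(\pi)-3\epsilon\bar N$ for all $k$.*
3. *For every $p$, a mixture computed from the estimates solves the compromise problem for the unknown utopia point within $10K^{1/p}\epsilon\bar N$.*

### 3.4. Lower Bounds

**Proposition 1.** *Let $m\ge1$, and fix any rule that learns a policy from $D$ days.*

*(a) Let $a\in(0,1/2]$ and $D\ge1/a$. There is a bipartite market satisfying Assumption 1, with $N=m$, one KPI with values in $[a,1]$, and $\mathrm{OPT}\le2am$, on which the rule's expected shortfall is at least $(m/24)\sqrt{a/D}$.*

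*(b) Suppose that days are independent and identically distributed, but scenarios within a day may be correlated. If $D\le2^{m-1}$, there is a bipartite market with $N=m$ and one KPI in $[0,1]$ on which the expected shortfall is at least $m/8$.*

For $r=2$, part (a) matches both bounds of Corollary 1 up to a factor $O(\sqrt{\ln M})$. This includes the dependence on $a$.

## 4. Markets with Returning Drivers

Now each nonempty scenario is a passenger or a driver, and a match creates new supply. We represent a driver waiting for her next job by a *token*.

A driver who arrives in period $j$ brings the token $(j,0)$. A match in period $t$ pairs a passenger $i\le t$ with an existing token $(j,c')$. It removes both and creates a token $(i,c)$, which can be used only in later periods. The *return class* $c\in\{1,\dots,B\}$, the admissibility of the match and its KPI vector in $[0,1]^K$ are known functions of $(t,i,j,c',\omega_i,\omega_j)$.

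The class must therefore carry everything that matters about the returning driver and is not in the request she has just served. Examples are her score band and her drop-off time slot.

A *chain* is a sequence of admissible matches at increasing times, each of which uses the token created by the one before. We assume that no chain has more than $L$ matches, whatever the scenarios are. This holds, for example, if every trip takes more than $1/L$ of the day. Let $n$ be the expected number of arrivals per day. Planners, $\hat\mu$ and $\mu$ are defined as before.

**Theorem 4.** *Under Assumption 1, every planner for this model can be converted into a feasible real-time policy that uses $2M-1$ days and satisfies*

$$0\ \le\ \hat\mu(g)-\mu(g)\ \le\ 23\,L\,n\sqrt{\frac{\ln(BM)}{M-1}}$$

*for every function $g$ of a match with values in $[0,1]$. Theorem 2 remains valid with this bound in place of $r\epsilon_M\nu$.*

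**Proposition 2.** *There are absolute constants $B_0$ and $c_0>0$ with the following property. For every $B\ge B_0$ and every rule that learns a policy from $D\ge1$ days, there is a market satisfying Assumption 1, with $L=2$, $n=3B$ and one KPI, on which the expected shortfall is at least $c_0\,n\min\{1,\sqrt{\ln B/D}\}$.*

For fixed $L\ge2$, the two bounds have the same order whenever $B\ge B_0$ and $\ln B\le M\le B$.

## 5. Application: Ride-Sourcing Markets

In the batch-matching formulation of Lyu et al. (2024), passengers and idle drivers join the market, wait, and can be paired within a given radius. If joining is exogenous and independent across agents, and deadlines are observed, this is the model of Section 3 with $r=2$. Each batch interval is split into short periods, and matches are admissible only at its end. No bound depends on $T$, so the periods may be arbitrarily short. Their four KPIs (fare, service score, saved pick-up distance and matched pairs) lie in $[0,1]$ per match after scaling.

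Theorem 3 then says that $O(\epsilon^{-2}\ln^2(1/\epsilon))$ days determine the four-dimensional frontier and its utopia point, at any fixed confidence level. The error is $O(\epsilon)$ times a bound on the number of matches. Locations need no discretization, and the number of drivers within the radius plays no role.

When drivers re-enter at their destinations, Section 4 applies instead. Doubling the number of score bands then adds only $\ln 2$ to the logarithm in Theorem 4.

## 6. Conclusion

With independent arrivals and bounded rewards, the history needed to approach the best real-time trade-off does not grow with the market when matched agents leave. With a bounded number of trips per driver, it grows only logarithmically in the number of return classes.

Three limitations remain. First, the swap policy sums over exponentially many selections $\sigma$, so it is not efficient even when the planner is, and its constants are too large for short histories. Second, we do not know whether the factor $\sqrt{\ln M}$ in Theorem 1 is necessary. Third, we have not treated hidden patience or restricted forms of correlation. The most useful next step would be a polynomial-time conversion for natural classes of planners.

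## Appendix

## A. Proofs of Main Results

### A.1. Proof Framework for Theorem 1

The proof has four steps. Step 1 shows that changing one coordinate of $b_t$ has little effect on the entropy of $y_t$. Step 2 shows that the policy reproduces the reference experiment period by period, and it bounds refusals by mutual information. Step 3 bounds the total information. Step 4 counts the lost matches.

In Algorithm 1, the $2M$ scenarios of a row are independent and identically distributed. The completed table $Z$ is therefore independent of $(\sigma,J)$. In Steps 1–3 we fix $Z$. Then $(\sigma,J)$ is uniform and all variables take finitely many values.

Entropy $H$ and mutual information $I$ are computed under $Q$, in nats. We write $|\cdot|$ for the $\ell_1$ norm and set $\lambda:=\ln\frac{1-\rho}{\rho}$.

Steps 1–3 do not use the matching structure. They need only that $0=b_1\le b_2\le\cdots$ are binary vectors of a fixed length, that $b_t$ is determined by the run before period $t$, and that $x_t$ is determined by the run through period $t$ and the freezing.

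**Step 1: Entropy of the corrupted vector.**

**Lemma 1.** *Let $W$ be a function of $(\sigma,J)$. Then*

$$\big|H(y_{t+1}\mid W)-H(y_t\mid W)\big|\le\lambda\,\mathbf E_Q|b_{t+1}-b_t| .$$

*Proof.* Condition on a value of $W$, and let $P$ be the law of $y_t$. The freezing is independent of $(W,b_t)$. Given $b_t$, each coordinate of $y_t$ differs from that of $b_t$ independently with probability $\rho$. So $P$ is a mixture of product measures, each of which changes by a factor of at most $e^\lambda$ when one coordinate changes. It follows that $|\ln P(u)-\ln P(v)|\le\lambda|u-v|$ for all $u,v$. By Gibbs' inequality,

$$H(y_{t+1})\le\mathbf E_Q[-\ln P(y_{t+1})]\le H(y_t)+\lambda\,\mathbf E_Q|y_{t+1}-y_t| .$$

Also $|y_{t+1}-y_t|\le|b_{t+1}-b_t|$. Exchange the roles of $y_t$ and $y_{t+1}$, and average over $W$. ■

**Step 2: The swap preserves the reference law.** Define

$$\Gamma_t:=(G_t,\sigma_{>t},e_t),\qquad d_t:=I(e_t;G_t\mid\sigma_{>t}).$$

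Let $\delta_t$ be the probability that Algorithm 1 refuses period $t$, given $\Gamma_t$.

**Lemma 2.** *For every $t$, the tuple $(\Gamma_t,x_t,y_{t+1})$ has the same law under Algorithm 1 as under $Q$. Moreover, $\mathbf E\,\delta_t^2\le4d_t$.*

*Proof.* We show by induction that $(G_t,\sigma_{\ge t})$ has its $Q$-law. For $t=1$ this holds by construction. Assume it for $t$.

In both processes, $J_t$ is uniform and independent of $(G_t,\sigma)$. So, given $(G_t,\sigma_{>t},J_t)$, the bit $s$ in step (a) has law $q_t$. Let $s'$ be the bit recorded in $e_t$, and let $q_-=\min\{q_t(0),q_t(1)\}$. For $u\in\{0,1\}$, conditionally,

$$\Pr(s'=u,\ \text{accept})=q_-,\qquad \Pr(s'=u,\ \text{refuse})=q_t(u)-q_- .$$

Thus $s'$ has law $q_t$, and $\Gamma_t$ has its $Q$-law. Step (c) uses the conditional law under $Q$, which proves the first claim for $t$. Since $(G_{t+1},\sigma_{\ge t+1})$ is a function of $(\Gamma_t,y_{t+1})$, the induction continues. In particular, the algorithm conditions only on events of positive $Q$-probability.

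The display also gives $\delta_t=1-q_-/q_t(s')$. By Pinsker's inequality,

$$\mathbf E[\delta_t^2\mid G_t,\sigma_{>t},J_t]=\frac{(q_t(0)-q_t(1))^2}{1-q_-}\le2\big(q_t(0)-q_t(1)\big)^2\le4\big(\ln2-H(q_t)\big).$$

Finally, the independence of $J_t$ gives

$$\mathbf E[\ln2-H(q_t)]=\frac1M\sum_{j=1}^MI(\sigma_{t,j};G_t\mid\sigma_{>t})=d_t.\tag{1}$$

This proves the second claim. ■

**Step 3: The information budget.**

**Lemma 3.** $\displaystyle\sum_{t=1}^T\mathbf E\,\delta_t^2\le\frac{8\lambda}{M-1}\,\mathbf E_Q|b_{T+1}|.$

*Proof.* Let $\Phi_t:=I(\sigma_{\ge t};G_t)$, the information in the record about the rows still to come. Then $\Phi_1=0$ and $\Phi_{T+1}=0$. We follow $\Phi_t$ through one period.

First, row $t$ is dropped. Its bits are independent given $\sigma_{>t}$, so

$$I(\sigma_t;G_t\mid\sigma_{>t})\ge\sum_jI(\sigma_{t,j};G_t\mid\sigma_{>t}).$$

By (1) and the chain rule,

$$I(\sigma_{>t};G_t)\le\Phi_t-Md_t.\tag{2}$$

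Second, $e_t$ is added to the record. It is independent of $\sigma_{>t}$, so

$$I(\sigma_{>t};e_t\mid G_t)\le I(e_t;\sigma_{>t},G_t)=d_t.\tag{3}$$

Third, $y_t$ is replaced by $y_{t+1}$. Write $e=(e_1,\dots,e_t)$. Apply Lemma 1 with $W=e$ and with $W=(e,\sigma_{>t})$:

$$\begin{aligned}
\Phi_{t+1}-I(\sigma_{>t};G_t,e_t)&=I(\sigma_{>t};y_{t+1}\mid e)-I(\sigma_{>t};y_t\mid e)\\
&=\big[H(y_{t+1}\mid e)-H(y_t\mid e)\big]-\big[H(y_{t+1}\mid e,\sigma_{>t})-H(y_t\mid e,\sigma_{>t})\big]\\
&\le2\lambda\,\mathbf E_Q|b_{t+1}-b_t| .
\end{aligned}\tag{4}$$

Adding (2), (3) and (4) gives

$$\Phi_{t+1}\le\Phi_t-(M-1)d_t+2\lambda\,\mathbf E_Q|b_{t+1}-b_t| .$$

Sum over $t$ and use the monotonicity of $b_t$. This gives $(M-1)\sum_td_t\le2\lambda\,\mathbf E_Q|b_{T+1}|$. Lemma 2 completes the proof. ■

**Step 4: Feasibility and loss.** By Lemma 2, every transition of the algorithm is possible under $Q$. Hence $y_{t+1}\ge y_t$. The matches in $x_t$ are disjoint and admissible for the virtual scenarios, and each of their members $i$ has $y_{t,i}=0$ and $y_{t+1,i}=1$. So no agent belongs to two virtual matches during the day. An accepted agent's virtual type is her real type. The executed matches are therefore feasible.

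Now average over $Z$ as well. Let $\tilde\mu(g)$ be the expected sum of $g$ over the virtual matches, evaluated at the virtual scenarios. By Lemma 2, it can be computed under $Q$. There the planner's dataset consists of $M$ independent samples per period, and a match $A$ is kept with probability $(1-2\rho)^{|A|}\ge1-2r\rho$. Therefore

$$(1-2r\rho)\,\hat\mu(g)\le\tilde\mu(g)\le\hat\mu(g).\tag{5}$$

Executed matches are virtual matches, so $\mu(g)\le\tilde\mu(g)\le\hat\mu(g)$.

Let $V_t$ be the $g$-value of the virtual match containing agent $t$, or 0 if there is none. A virtual match is lost only if some member was refused. Hence

$$\tilde\mu(g)-\mu(g)\le\sum_t\mathbf E\big[V_t\,\mathbf 1\{t\text{ refused}\}\big].$$

The variable $V_t$ is a function of $Z$, $\Gamma_t$, the indices $J_{t+1},\dots,J_T$, and the coins tossed after step (b) of period $t$. These indices and coins are independent of $Z$, $\Gamma_t$ and the refusal taken together. So the summand equals $\mathbf E[V_t\delta_t]$.

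Each match has at most $r$ members. Thus $\sum_t\mathbf EV_t^2\le r\hat\mu(g^2)$, by (5) applied to $g^2$, and $\mathbf E|b_{T+1}|\le r\hat\mu(1)$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\tilde\mu(g)-\mu(g)\le r\sqrt{\frac{8\lambda}{M-1}}\,\sqrt{\hat\mu(1)\,\hat\mu(g^2)}.\tag{6}$$

For $\rho=1/(1+\sqrt M)$ we have $\lambda=\frac12\ln M$. Since $\ln M\ge1-1/M$,

$$\rho\le M^{-1/2}\le\sqrt{\ln M/(M-1)}.\tag{7}$$

Combining (5)–(7) with $\hat\mu(g)\le\sqrt{\hat\mu(1)\hat\mu(g^2)}$ proves Theorem 1. ■

### A.2. Proof of Corollary 1 and Theorem 2

Any policy $\pi$ can be run in the tree market. Let $\hat F(\pi)$ be its KPI vector there, which is a function of $S$. Then $\mathbf E\hat F(\pi)=F(\pi)$.

For one KPI, a planner that is optimal on the tree thus has $\hat\mu(f)\ge\mathrm{OPT}$, and Theorem 1 gives the additive bound. If $f\in[a,1]$, then $\hat\mu(f^2)\le\hat\mu(f)$ and $\hat\mu(1)\le\hat\mu(f)/a$. So $\mu(f)\ge(1-r\epsilon_M/\sqrt a)\hat\mu(f)$. This gives the multiplicative bound when the factor is nonnegative, and otherwise that bound is trivial. Corollary 1 follows.

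For Theorem 2, note that a tree has finitely many deterministic policies. The compromise planner can be taken to return the optimal vector of mixing weights of least Euclidean norm, which is measurable in $S$. Let $\hat F^*$ be its KPI vector on the tree.

The function $\phi_p$ is convex, monotone and subadditive. For every policy $\pi$, Theorem 1 and Jensen's inequality give

$$\begin{aligned}
\phi_p(U-F^{\rm swap})&\le\mathbf E\,\phi_p(U-\hat F^*)+K^{1/p}r\epsilon_M\nu\\
&\le\mathbf E\,\phi_p\big(U-\hat F(\pi)\big)+K^{1/p}r\epsilon_M\nu\\
&\le\phi_p\big(U-F(\pi)\big)+K^{1/p}\Big(\mathbf E\max_k\big(F_k(\pi)-\hat F_k(\pi)\big)^++r\epsilon_M\nu\Big).
\end{aligned}$$

It remains to bound the expected maximum. Let $X$ be the KPI vector of $\pi$ on a given day, averaged over the policy's coins. Then $0\le X_k\le N$.

For fixed $J$, the $M$ paths $(S_{t,J_t+i})_t$, with $i=1,\dots,M$ and indices modulo $M$, are independent days. Let $\bar X^J$ be the average of $X$ over them. Then $\hat F(\pi)$ is the mean of $\bar X^J$ over $J$. By Jensen's inequality it suffices to treat a fixed $J$.

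From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$\mathbf E\,e^{\theta(F_k(\pi)-\bar X_k^J)}\le e^{\theta^2\nu^2/(2M)}\qquad(\theta>0).$$

Consequently,

$$\mathbf E\max_k\big(F_k(\pi)-\bar X^J_k\big)^+\le\frac{\ln(K+1)}\theta+\frac{\theta\nu^2}{2M}.$$

The best $\theta$ gives $\nu\sqrt{2\ln(K+1)/M}$. ■

### A.3. Proof of Theorem 3

Choose $M=O(r^2\epsilon^{-2}\ln(r/\epsilon))$ with $r\epsilon_M\le\epsilon$. Take an $\epsilon$-net $\mathcal Z$ of the probability simplex in $\ell_1$, with $|\mathcal Z|\le(3/\epsilon)^K$. Take $R=\lceil\log_2(2|\mathcal Z|/\delta)\rceil$ disjoint blocks of $2M-1$ days. For each $z\in\mathcal Z$ and each block, list the swap policy whose planner maximizes the single KPI $z\cdot f$.

Once its block is fixed, a listed policy is an ordinary randomized policy. Its shortfall from $\sup_\pi z\cdot F(\pi)$ is therefore nonnegative. By Corollary 1, the mean of this shortfall is at most $\epsilon\bar N$. By Markov's inequality, it exceeds $2\epsilon\bar N$ with probability at most $1/2$. So, with probability at least $1-\delta/2$, every $z\in\mathcal Z$ has a listed policy with shortfall at most $2\epsilon\bar N$.

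Replay all listed policies on $\lceil\ln(4KR|\mathcal Z|/\delta)/(2\epsilon^2)\rceil$ further days. By Hoeffding's inequality and a union bound, claim 1 holds with probability at least $1-\delta/2$. The total number of days has the stated order. Assume that both events occur.

Fix $\pi$. For any $z$ in the simplex, a nearest point of the net provides a listed $\pi'$ with $z\cdot(F(\pi)-F(\pi'))\le3\epsilon\bar N$. The minimax theorem gives claim 2.

For claim 3, write $\tilde F$ for estimates, extended linearly to mixtures. Let $\tilde U_k$ be the largest estimate of KPI $k$ in the list. By claims 1 and 2,

$$U_k-4\epsilon\bar N\le\tilde U_k\le U_k+\epsilon\bar N .$$

Let the mixture $\hat\pi$ minimize $\phi_p(\tilde U-\tilde F(\cdot))$, and let $\bar\pi$ be the mixture that claim 2 assigns to $\pi$. In every coordinate,

$$U-F(\hat\pi)\le\tilde U-\tilde F(\hat\pi)+5\epsilon\bar N,\qquad\tilde U-\tilde F(\bar\pi)\le U-F(\pi)+5\epsilon\bar N .$$

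Apply $\phi_p$ to both inequalities and use the optimality of $\hat\pi$. ■

### A.4. Proof of Theorem 4

We run Algorithm 1 with $\rho=1/(1+B\sqrt M)$ and a longer vector $b_t$. It has a *served* bit for each possible passenger, a *used* bit for each possible token, and a *created* bit for each possible token $(i,c)$ with $c\ge1$.

A match turns on three bits: its passenger's served bit, its old token's used bit, and its new token's created bit. It also relies on the created bit of its old token, if that token has one. In the reference experiment, let $x_t$ contain the matches for which all of these bits, at most four, are free. Each match is kept with probability at least $1-8\rho$.

Lemmas 1–3 apply unchanged. Each match uses a different passenger, so $\hat\mu(1)\le n$ and $\mathbf E|b_{T+1}|\le3n$. Hence

$$\hat\mu(1)-\tilde\mu(1)\le8\rho n,\qquad\sum_t\mathbf E\,\delta_t^2\le\frac{24\lambda n}{M-1}.\tag{8}$$

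We change step (d) as follows. A virtual match is executed if its passenger was accepted and its token really exists. The latter means that the token is $(j,0)$ for an accepted $j$, or that it was created by an executed match.

As in Step 4, $y_t$ is nondecreasing and each virtual match turns its three bits from 0 to 1. So each passenger is served at most once, and each token is used at most once and created at most once by virtual matches. The executed matches are thus feasible and have their virtual values. This gives $\mu(g)\le\tilde\mu(g)\le\hat\mu(g)$ for all $g\ge0$.

Link each virtual match to the earlier virtual match that created its token, if there is one. This partitions the virtual matches into chains of length at most $L$. Consider the first unexecuted match of a chain. If its token has a created bit, that bit equals 1 when the match is made. So one of the following causes applies, and different chains have different causes.

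1. *Its passenger, or the arriving driver who supplied its token, was refused.* Let $\chi_t$ indicate that the virtual scenario of period $t$ is nonempty. Given $Z$, the cell $e_t$ is uniform, so $\sum_t\mathbf E\chi_t=n$. The expected number of these causes is at most $\sum_t\mathbf E[\delta_t\chi_t]$. By the Cauchy–Schwarz inequality and (8), this is at most $n\sqrt{24\lambda/(M-1)}$.

2. *The created bit of its token $(j,c)$ was already 1 in $y_1$.* Then one of the two cells of pair $J_j$ in row $j$ is nonempty. Since $y_1$ is independent of $(Z,J)$, the expected number of these causes is at most $2B\rho n$.

3. *That bit was turned on in some period $t$, but by no match in $x_t$.* The number of such bits in period $t$ is a function of $(Z,\Gamma_t,x_t,y_{t+1})$. By Lemma 2, its mean can be computed under $Q$. There each such bit comes from a match of the planner that was not kept. The expected total is at most $8\rho n$.

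Each cause costs at most $L$ matches. Use $B\rho\le M^{-1/2}$, $\lambda=\ln(B\sqrt M)\le\ln(BM)$, (8), and the second inequality of (7):

$$\hat\mu(1)-\mu(1)\le Ln\left(\sqrt{\frac{24\lambda}{M-1}}+\frac{18}{\sqrt M}\right)\le23\,Ln\sqrt{\frac{\ln(BM)}{M-1}} .$$

For $g$ with values in $[0,1]$, the inequality $\mu(1-g)\le\hat\mu(1-g)$ gives $\hat\mu(g)-\mu(g)\le\hat\mu(1)-\mu(1)$. The proof of Theorem 2 uses the conversion only through this bound, so it carries over. ■

### A.5. Proof of Propositions 1 and 2

In each case we draw the market at random and bound the average shortfall. Some market in the family is then at least as bad.

**Proposition 1(a).** First $m$ drivers arrive. Then each driver receives a private early passenger of value $a$, who must be served at once. Afterwards, driver $i$ receives a private late passenger of value 1 with probability $a(1+\theta_i\gamma)$. The signs $\theta_i$ are independent and uniform, and $\gamma=1/(6\sqrt{aD})\le1/6$. Thus $N=m$ and $\mathrm{OPT}\le2am$.

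It is optimal to keep driver $i$ for the late passenger exactly when $\theta_i=1$, and the wrong choice costs $a\gamma$. Only $D$ Bernoulli observations depend on $\theta_i$. The Kullback–Leibler divergence between their two possible laws is at most

$$D\cdot\frac{(2a\gamma)^2}{a(1-\gamma)\big(1-a(1-\gamma)\big)}\le16aD\gamma^2=\frac49 .$$

By Pinsker's inequality, the total variation distance is below $1/2$. So the choice is wrong with probability at least $1/4$. The average shortfall is at least $ma\gamma/4=(m/24)\sqrt{a/D}$. ■

**Proposition 1(b).** Use the same layout with $a=1/2$. Give the drivers independent uniform binary labels, which form a word $u\in\{0,1\}^m$. The market is specified by a uniformly random function $h:\{0,1\}^m\to\{0,1\}$. All late passengers come if $h(u)=1$, and none come otherwise.

A policy that knows $h$ attains the hindsight optimum. With probability at least $1-D2^{-m}\ge1/2$, today's word does not occur in the history. Given this event, the informed policy earns $3m/4$ on average, while any learned policy earns at most $m/2$. ■

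**Proposition 2.** First $B$ drivers arrive, followed by $B$ early passengers. Any driver can serve any early passenger, at value 0, but only before the late passengers start to arrive. Driver $c$ returns in class $c$.

Next, one late passenger arrives at the destination of each early passenger $i$. Only the token created by serving $i$ can serve her, and it has value $v_{ic}\in\{0,1\}$ if its class is $c$. Tokens created by late matches cannot be used. Thus $L=2$ and $n=3B$.

The late passenger's type is the vector $(v_{ic})_c$. Its entries are independent, with means $1/2+\gamma\theta_{ic}$, where

$$\gamma=\min\Big\{\tfrac12,\ \sqrt{\ln B/(8D)}\Big\}.$$

The parameters $\theta_{ic}$ are independent Bernoulli$(1/B)$ variables. Let $\Theta=\{(i,c):\theta_{ic}=1\}$.

An early assignment $Y$, which is a matching of pairs $(i,c)$, earns at most $B/2+\gamma|Y\cap\Theta|$ in expectation. An informed policy can extend the isolated edges of $\Theta$ to a perfect assignment. The expected number of isolated edges is $B(1-1/B)^{2B-2}\ge B/e^2$. So the informed policy earns at least $B/2+\gamma B/e^2$ on average.

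Let $Y$ be the learned assignment, and let $p_{ic}=\Pr((i,c)\in Y\mid\theta_{ic}=0)$. Then $(1-1/B)\sum p_{ic}\le\mathbf E|Y|\le B$, so $\sum p_{ic}\le2B$.

The likelihood ratio of the history under $\theta_{ic}=1$ against $\theta_{ic}=0$ has second moment $(1+4\gamma^2)^D\le\sqrt B$ under the latter. By the Cauchy–Schwarz inequality,

$$\Pr\big((i,c)\in Y\mid\theta_{ic}=1\big)\le B^{1/4}\sqrt{p_{ic}} .$$

A second application of that inequality gives

$$\mathbf E|Y\cap\Theta|\le B^{-3/4}\sum_{i,c}\sqrt{p_{ic}}\le\sqrt2\,B^{3/4}.$$

For large $B$ this is at most $B/(2e^2)$. The average shortfall is then at least $\gamma B/(2e^2)=\gamma n/(6e^2)$. ■
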